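# Exploiting Learning Opponents under Utility Constraints in Sequential Games

Claude

*Autonomous unpublished manuscript*

## Abstract

An artificial agent that plays repeatedly against a human may have to keep some expected utilities within thresholds at every repetition, for instance so that the human stays engaged. This problem was posed for humans who never learn. We determine how much the agent can earn when the human does learn. As a first result, we give a single agent that satisfies the constraints against every slowly changing human. Against every such human who responds to calibrated forecasts, it earns the optimal guaranteed payoff up to any prescribed accuracy, without knowing how he/she responds. Our main result is a topological formula for this payoff, valid for quantal responses and all other injective Lipschitz responses. The feasible steady states split into connected components. The human picks a component of nonzero fixed-point index, and the agent picks the best point in it. The resulting value can be far below the constrained Stackelberg value. Then, we prove that thresholds on the human's own utility cause no such loss: in every game, a one-parameter controller attains the constrained Stackelberg value against all slow no-regret learners. Finally, we show that the learning speed this controller tolerates is optimal in order.

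## 1 Introduction

Artificial agents now outplay the best humans in many sequential games, which makes them poor partners. A person who always loses stops playing, and so does a person who is never challenged. Bernasconi-de-Luca *et al.* [2021] turned this into an online learning problem: exploit an unknown human while keeping his/her expected utility between two thresholds at every repetition. They assume that the human's strategy is fixed. They leave open the case of humans who learn, and the application to *serious games*, whose purpose is to make the human learn.

Learning changes the nature of the problem. Without constraints, the agent can commit to a Stackelberg strategy and wait for the human to adapt. With constraints it cannot wait, since a strategy that suits the future expert may be unacceptable against the present novice. The agent needs a curriculum. Its feasible strategies move with the human, and the human moves in response to them. We ask which payoffs can be secured in this way.

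**Original contributions.** We allow any finite family of constraints on expected utilities.

- We give one safe agent that is optimal, up to any prescribed accuracy, for all models of calibrated behavior at once (Theorem 1). Stationary humans, best responders and quantal responders are special cases.
- For injective responses, we prove that the optimal payoff is
$$\min_{C:\ \operatorname{ind}(C)\ne0}\ \sup_{C}\,u_i,$$
where $C$ ranges over the connected components of the feasible steady states (Theorem 2). Components of index zero are irrelevant, however good or bad they are.
- For thresholds on the human's utility, we prove that a safe curriculum always exists when the thresholds are strictly feasible. It attains the constrained Stackelberg value against every slow no-regret human, and no safe agent guarantees more (Theorem 3).
- We show that a band of width $w$ can be maintained for $T$ iterations if the human's speed is of order $w^3/\ln T$, and in general not beyond (Lemma 4 and Proposition 1).

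The proofs are in Appendices A, B and C.

**Related works.** Most results on per-round constraints assume that the constraints come from a fixed distribution [Bernasconi *et al.*, 2022; Pacchiano *et al.*, 2024], even when losses are adversarial [Genalti *et al.*, 2025; Zuo and Stradi, 2026]. Hamoud *et al.* [2025] allow slowly changing constraints, but do not ask where the decision maker can steer them. Safe opponent exploitation [Ganzfried and Sandholm, 2015; Guo, 2026] protects the agent's worst-case payoff.

The closest results concern play against learners. Deng *et al.* [2019] show that the Stackelberg value can be secured against no-regret learners and cannot be exceeded against no-swap-regret ones. Haghtalab *et al.* [2023] show that it is the exact value against calibrated best responders, even if their utilities are unknown. Neither work has constraints. Fikioris *et al.* [2026] study cumulative budgets rather than per-round constraints.

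Our tools have classical sources. The notion of calibration follows Kakade and Foster [2008] and Foster and Hart [2021]. Our worst-case human adapts forecast hedging, which goes back to Blackwell [1956]. Testing policies against promised payoffs is in the spirit of Ryabko and Hutter [2008]. The cancellation of fixed points is due to Hopf; see O'Neill [1953] and, for its use in game theory, Govindan *et al.* [2023]. Our controller is a constant-step Robbins–Monro iteration. To our knowledge, the index has not previously been shown to determine the value of play against a learner.

## 2 Preliminaries

**Extensive-form games.** We consider a finite two-player extensive-form game with perfect recall between an agent $i$ and a human $j$. Chance moves have known positive probabilities, and payoffs lie in $[0,1]$.

**The sequence form.** Strategies are points $x\in\mathcal X$ and $y\in\mathcal Y$ of the sequence-form polytopes. The expected utilities $u_i(x,y)=x^\top U_iy$ and $u_j(x,y)=x^\top U_jy$ are bilinear. A strategy is *fully mixed* if all its entries are positive. Such strategies form the relative interior of $\mathcal X$.

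For an infoset $J$ of the human, $\sigma_j(J)$ is the sequence leading to it, and $\rho_{-j}(J,x)$ is the contribution of the agent and chance to the probability of reaching it. Thus action $a$ is taken at $J$ with probability $\rho_{-j}(J,x)\,y[\sigma_j(J)a]$.

**Additional notation.** We write $|\cdot|$ for the Euclidean norm and $\mathrm{BR}(x):=\operatorname{argmax}_y u_j(x,y)$. We let $\|y-y'\|$ be the maximum, over $x$, of the total variation distance between the outcome distributions of $(x,y)$ and $(x,y')$. It bounds the change in either player's utility. It is a norm on differences of strategies, because the outcome distribution against a fully mixed $x$ determines $y$.

## 3 Exploiting learning opponents under utility constraints

At each iteration $t\in[T]$, the players simultaneously choose $x^t$ and $y^t$, using private randomness, and play the game once. The agent observes the human's sequence of actions $\sigma_j^t$ and the realized payoffs $r_i^t,r_j^t$. The human may use the entire past, including $x^1,\dots,x^{t-1}$.

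Agents and humans are families of algorithms indexed by $T$. An agent *earns at least* $v$ if $\liminf_T\frac1T\mathbb E\sum_tu_i(x^t,y^t)\ge v$. It *earns at most* $v$ if the limit superior is at most $v$.

The constraints are given by finitely many known bilinear functions $c_k$. We let
$$\mathcal X(y):=\{x\in\mathcal X: c_k(x,y)\ge0\ \ \forall k\},\qquad \mathcal X^\circ(y):=\{x\text{ fully mixed}: c_k(x,y)>0\ \ \forall k\}.$$
This covers thresholds on either player's utility, or on the expectation of any other score.

**Assumption 1.** *The set $\mathcal X^\circ(y)$ is nonempty for every $y\in\mathcal Y$.*

We make this assumption throughout. Up to strictness, it is necessary for satisfying the constraints against every human. By convexity, it implies that $\mathcal X^\circ(y)$ is dense in $\mathcal X(y)$.

We fix a speed $\eta=\eta_T$ such that
$$\eta T\to\infty\qquad\text{and}\qquad\eta\ln T\to0.$$
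The first condition gives the human time to change completely. The second cannot be dropped (Proposition 1).

**Definition 1** (Slow Humans and Safe Agents). *A human is* slow *if always $\|y^{t+1}-y^t\|\le\eta$. An agent is* safe *with $n=o(T)$* blank games *if, for large $T$ and against every slow human, with probability at least $1-1/T$ it holds that $x^t\in\mathcal X(y^t)$ for all $t>n$.*

Initial blank games are needed in general even against a stationary human, and Bernasconi-de-Luca *et al.* [2021] also use them. Safety assumes no rationality. For the payoff guarantees, we consider two kinds of rationality.

A human is *no-regret* if $\mathbb E[R^T]=o(T)$ against every agent, where $R^T$ is the positive part of $\max_y\sum_t[u_j(x^t,y)-u_j(x^t,y^t)]$. Hedge and projected gradient ascent, with their usual step sizes, are no-regret and slow with $\eta=O(T^{-1/2})$.

The second kind of human forecasts some statistic $Lx$ of the agent's play and responds to the forecast.

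**Definition 2** (Calibrated Humans). *A* response model *consists of an affine map $L:\mathcal X\to\mathbb R^d$, with image $P$, and a compact set $G\subseteq P\times\mathcal Y$. We require that $\{y:(p,y)\in G\}$ be nonempty and convex for each $p\in P$, and that the points of $G$ be joined within $G$ by paths of uniformly bounded length.*

*A human is* calibrated *for $(L,G)$ if he/she chooses pairs $(p^t,y^t)\in G$ such that, for every continuous $\phi:G\to\mathbb R^d$ and against every agent,*
$$\mathbb E\max_{t\le T}\Big|\sum_{\tau\le t}\langle\phi(p^\tau,y^\tau),\,Lx^\tau-p^\tau\rangle\Big|=o(T).$$

The forecasts are hidden from the agent. The graph of any Lipschitz function $Q:P\to\mathcal Y$ is a response model. The main examples are the following.

- *Stationary humans.* The map $L$ is constant and $Q\equiv y^*$.
- *Quantal responders.* The vector $Lx$ is the orthogonal projection of $U_j^\top x$ on the directions of $\mathcal Y$, and $Q(p)$ maximizes $\langle p,y\rangle-\nu\sum_\sigma y[\sigma]\ln y[\sigma]$ for some $\nu>0$. This $Q$ is Lipschitz by strong concavity. It is injective because the maximizer is fully mixed, so the first-order condition recovers $p$.
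- *Best responders.* Here $Lx=U_j^\top x$ and $G=\{(p,y):y\in\operatorname{argmax}_{y'}\langle p,y'\rangle\}$, which is a connected finite union of polytopes.

**Overview of our results.** Section 4 reduces the repeated interaction to the choice of a continuous feedback rule. Section 5 solves that problem through the fixed-point index. Section 6 treats thresholds on the human's utility, where an explicit curriculum is optimal.

## 4 How to play against an unknown learner

### 4.1 Building feedback rules

**Definition 3** (Rules and Value). *A* rule *is a continuous map $f:\mathcal Y\to\mathcal X$ with $f(y)\in\mathcal X^\circ(y)$ for all $y$. A* rest point *of $f$ is a strategy $y$ with $(Lf(y),y)\in G$. We let*
$$W(L,G):=\sup_{\text{rules }f}\ \ \min_{\text{rest points }y\text{ of }f}u_i(f(y),y).$$

The rest points of a rule form a compact set, which is nonempty by Kakutani's theorem. The next lemma constructs rules. Taking $\Psi\equiv1$ shows that they exist.

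**Lemma 1.** *Let $\Psi:\mathcal X\times G\to\mathbb R$ be continuous, and affine in $x$. Suppose that for each $y$ some $x\in\mathcal X(y)$ satisfies $\Psi(x,p,y)>0$ for all $p$ with $(p,y)\in G$. Then some rule $f$ satisfies $\Psi(f(y),p,y)>0$ on $G$.*

To follow a rule, the agent must track $y^t$. We use a sliding-window variant of the estimator of Bernasconi-de-Luca *et al.* [2021]. Let $\hat y^t$ be the Euclidean projection on $\mathcal Y$ of the vector with $\tilde y^t[\varnothing]=1$ and
$$\tilde y^t[\sigma_j(J)a]:=\frac1n\sum_{\tau=t-n}^{t-1}\frac{\mathbb 1\{\sigma_j(J)a\text{ is a prefix of }\sigma_j^\tau\}}{\rho_{-j}(J,x^\tau)}.$$

**Lemma 2.** *For all $\rho,\zeta>0$ there is a constant $H$ with the following property. Suppose that all entries of every $x^t$ are at least $\rho$, that $n=\lceil H\ln T\rceil$, and that $n\eta\le\zeta/2$. Then, against any slow human, with probability at least $1-1/T$ we have $\|\hat y^t-y^t\|\le\zeta$ for all $t>n$.*

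### 4.2 Selecting the rule to follow

Fix a fully mixed $x^0$ and a sequence of rules $f_1,f_2,\dots$ that is dense among all rules in the uniform norm. By compactness, for each $K$ there is $\zeta_K\in(0,1/K]$ such that, for all $k\le K$,
$$\|y'-y\|\le\zeta_K\ \Longrightarrow\ f_k(y')\in\mathcal X(y)\ \text{ and }\ |f_k(y')-f_k(y)|\le1/K.\tag{1}$$
Let $H_K$ be the constant of Lemma 2 for $\zeta_K$ and the smallest entry taken by $x^0,f_1,\dots,f_K$. Given $T$, take the largest $K\le\ln T$ such that $H_K\le\ln T$ and $n:=\lceil H_K\ln T\rceil$ satisfies $n\eta\le\zeta_K/2$. Since $\eta\ln T\to0$, we have $K\to\infty$.

---

**Algorithm 1** Rule selection (accuracy $\epsilon$, with $1/\epsilon$ an integer)

1. Play $x^0$ for $n$ iterations.
2. For $v=1,\,1-\epsilon,\dots,0$, and for $k=1,\dots,K$ at each level $v$, run *phase* $(v,k)$:
   - play $x^t=f_k(\hat y^t)$ until the *debt* $\sum(v-r_i^t)$, summed over this phase, exceeds $\epsilon^22^{-k}T$.

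---

The algorithm stops at iteration $T$. It never runs out of phases, since debts at level $0$ are nonpositive. It does not depend on the response model.

**Theorem 1.**

*(i) Algorithm 1 is safe with $O(\ln^2T)$ blank games. For every response model $(L,G)$, it earns at least $W(L,G)-2\epsilon$ against every slow human calibrated for $(L,G)$.*

*(ii) For every response model and every $N=o(T)$, there is a slow calibrated human with the following property. Any agent that, with probability $1-o(1)$, violates the constraints at most $N$ times against this human earns at most $W(L,G)$.*

Hence a safe agent that knows the response model cannot guarantee more than $W(L,G)$. If $y^1$ is fixed and the agent knows some $x^0\in\mathcal X^\circ(y^1)$, then Algorithm 1 needs no blank games, because $n\eta\to0$.

## 5 How to determine the value

### 5.1 The index formula

In this section, $G$ is the graph of an injective Lipschitz function $Q$. Passing to the affine hull, we assume that $P$ has nonempty interior in $\mathbb R^d$. The set of *feasible steady states* is
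$$O:=\{p\in P:\ p=Lx\text{ for some }x\in\mathcal X^\circ(Q(p))\}.$$
These are the forecasts that the agent can confirm while strictly satisfying the constraints. The best payoff in a connected component $C$ of $O$ is
$$V(C):=\sup\{u_i(x,Q(p)):\ p\in C,\ x\in\mathcal X^\circ(Q(p)),\ Lx=p\}.$$
For a rule $f$, let $h_f(p):=p-Lf(Q(p))$. The *index* of $C$ is the Brouwer degree $\operatorname{ind}(C):=\deg(h_f,C,0)$. If $d=0$, the only component is given index $1$.

**Lemma 3.** *The set $O$ is open. The index is well defined and does not depend on $f$. Finitely many components have nonzero index, and their indices sum to $1$.*

We can now state our main result.

**Theorem 2.** *For every game, every family of constraints satisfying Assumption 1, and every injective Lipschitz response,*
$$W(L,G)=\min_{C:\ \operatorname{ind}(C)\ne0}V(C).$$

Every rule has a rest point in every component of nonzero index, which gives the upper bound. For the lower bound, we show that this is the only obstruction. The agent can cancel all rest points in a component of index zero. In any other component, it can move all of them to nearly optimal points.

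### 5.2 Consequences and examples

For a stationary human, the formula gives $\max_{x\in\mathcal X(y^*)}u_i(x,y^*)$. Without constraints, $O$ is the interior of $P$, and the formula gives the Stackelberg value $\max_xu_i(x,Q(Lx))$. If one strategy $x^0$ lies in $\mathcal X^\circ(y)$ for all $y$, the constant rule shows that only the component of $Lx^0$ has nonzero index.

In the following examples, both players simultaneously choose between two actions, and $x,y\in[0,1]$ are the probabilities of the second one. The human gets $1$ if the actions match and $0$ otherwise. He/she forecasts $x$ and responds with $Q(p)=1/(1+e^{-(2p-1)/\nu})$, where $\nu$ is small.

**A feasible outcome that cannot be secured.** Let $u_i=0.6(1-x)+xy$, with the constraint $u_i\ge0.5$. The steady state $x=1$ satisfies the constraint and pays almost $1$. However, $x^0=0.1$ is strictly feasible against every $y$, and its component lies in $(0,0.4)$ because $0.4\notin O$. Therefore $W=0.6$.

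**An unstable outcome that cannot be avoided.** Let $u_i=u_j$, with the two-sided constraint $0.4\le2x-y\le0.6$. The rule $f(y)=(2y+1)/4$ gives $2h_f(p)=2p-Q(p)-1/2$, which increases, then decreases, then increases. So $O$ has three components, which approach $(0.2,0.3)$, $\{0.5\}$ and $(0.7,0.8)$ as $\nu\to0$. Their indices are $+1,-1,+1$, and their values tend to $0.8$, $0.5$, $0.8$. Therefore $W\to0.5$, although the players have identical interests.

## 6 How to keep a learning human engaged

We now consider the original constraints $\alpha\le u_j(x,y)\le\beta$, with $0\le\alpha<\beta$. Let
$$g(x):=\max_yu_j(x,y),\qquad s(x):=\min_{y\in\mathrm{BR}(x)}u_i(x,y),\qquad S:=\sup_{x:\ \alpha<g(x)<\beta}s(x).$$
The number $S$ is the constrained Stackelberg value, with ties broken against the agent. It imposes the thresholds only on a human who already best responds. We show that imposing them throughout learning costs nothing more.

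By Assumption 1 and the minimax theorem, there are $\gamma\in(0,1]$ and an *easy strategy* $x^+$ with $u_j(x^+,y)\ge\alpha+\gamma$ for all $y$. A linear program finds them. Fix a *target* $\bar x$ and a precision
$$0<w\le\min\{\gamma/2,\ g(\bar x)-\alpha,\ \beta-g(\bar x)\}.$$
The agent mixes the target with just enough of $x^+$ to lift the human's utility to $\ell:=\alpha+w$.

Formally, let $x(\theta):=(1-\theta)\bar x+\theta x^+$ and $m_t(\theta):=u_j(x(\theta),y^t)$. For an affine function $m$ with $m(1)\ge\alpha+\gamma$, let $\theta(m):=\min\{\theta\in[0,1]:m(\theta)\ge\ell\}$. The ideal weight at iteration $t$ is $\theta_*^t:=\theta(m_t)$. We set
$$D:=\ln(2T^3),\qquad n:=\Big\lceil\frac{32D}{(\gamma w)^2}\Big\rceil,\qquad\lambda:=\frac{\gamma w^2}{8D}.$$

---

**Algorithm 2** Curriculum for the target $\bar x$

1. Play $\bar x$ for $n$ iterations, then $x^+$ for $n$ iterations. Let $\hat r_0,\hat r_1$ be the human's average payoffs in these two periods.
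2. Let $\hat m$ be affine with $\hat m(0)=\hat r_0$ and $\hat m(1)=\max\{\hat r_1,\alpha+\gamma\}$. Set $\theta^{2n+1}\leftarrow\theta(\hat m)$.
3. For $t>2n$, play $x(\theta^t)$, and let $\theta^{t+1}$ be $\theta^t+\lambda(\ell-r_j^t)$ clipped to $[0,1]$.

---

The algorithm never estimates the human's strategy. The size of the game does not appear in its safety guarantee.

**Lemma 4.** *Suppose that $\eta\le(\gamma w)^3/(528D)$. Against any slow human, with probability at least $1-1/T$, all $t>2n$ satisfy $|\theta^t-\theta_*^t|\le w$ and $\alpha\le u_j(x^t,y^t)\le\beta$.*

Help from the agent might teach the human the wrong strategy. The next lemma rules this out, because a best response to $\bar x$ would also benefit from the help. Let $\Delta^t:=g(\bar x)-u_j(\bar x,y^t)$ measure how far the human is from mastering the target.

**Lemma 5.** *Let $b\in\mathrm{BR}(\bar x)$ and $\varrho^t:=u_j(x(\theta_*^t),b)-u_j(x(\theta_*^t),y^t)$. Then $\Delta^t\le4\varrho^t/\gamma$ and $\theta_*^t\le2\varrho^t/\gamma$.*

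Let $\kappa\ge0$ satisfy $u_i(\bar x,y)\ge s(\bar x)-\kappa\,(g(\bar x)-u_j(\bar x,y))$ for all $y$. Such a constant exists, since it suffices to check the vertices of $\mathcal Y$.

**Theorem 3.**

*(i) On the event of Lemma 4,*
$$\sum_{t=1}^Tu_i(x^t,y^t)\ge T\,s(\bar x)-\frac{4\kappa+3}{\gamma}\,\big(R^T+2n+2wT\big).$$
*Consequently, for every $\epsilon>0$, some instance of Algorithm 2 is safe with $O(\ln T)$ blank games and earns at least $S-\epsilon$ against every slow no-regret human.*

*(ii) Every safe agent earns at most $S$ against some slow no-regret human.*

No genericity assumption is needed. The proof also gives
$$\sum_{t>2n}\Delta^t\le\frac4\gamma\big(R^T+2n+2wT\big).$$
This is the guarantee that a serious game calls for: the human learns to play well against the target without leaving the band after the blank games.

Finally, the speed allowed by Lemma 4 has the optimal dependence on $w$ and $T$.

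**Proposition 1.** *Consider the $2\times2$ game with $u_j=(2x+y)/3$ and thresholds $1/2\pm w$, where $w\le1/14$. Here one can take $\gamma=1/6$. Let $T>4$ and $\eta>0$ be arbitrary. If an agent satisfies the constraints at iteration $T$ with probability at least $1-1/T$ against every slow human, then $\eta\le1372\,w^3/\ln(T/4)$.*

## 7 Conclusions and future directions

Against a learning human, per-round constraints can put feasible outcomes out of reach. For injective responses, the fixed-point index determines the resulting value exactly. Thresholds on the human's own utility are special, since they always admit a curriculum that attains the constrained Stackelberg value.

Some questions remain. Algorithm 1 enumerates rules, so Theorem 1 gives neither a convergence rate nor an efficient implementation. Algorithm 2 is efficient once the target is given, but choosing the target is a one-shot commitment problem that we do not address. For exact best responses under general constraints, Theorem 1 identifies the value, but we have no analogue of Theorem 2. It would also be interesting to treat several humans who learn at the same time.

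## References

- M. Bernasconi-de-Luca, F. Cacciamani, S. Fioravanti, N. Gatti, A. Marchesi, F. Trovò. Exploiting opponents under utility constraints in sequential games. *NeurIPS*, 2021.
- M. Bernasconi, F. Cacciamani, M. Castiglioni, A. Marchesi, N. Gatti, F. Trovò. Safe learning in tree-form sequential decision making: Handling hard and soft constraints. *ICML*, 2022.
- D. Blackwell. An analog of the minimax theorem for vector payoffs. *Pacific J. Math.*, 1956.
- Y. Deng, J. Schneider, B. Sivan. Strategizing against no-regret learners. *NeurIPS*, 2019.
- G. Fikioris, B. Sivan, É. Tardos. Learning vs. optimizing players in budgeted games. arXiv:2611.05580, 2026.
- D. Foster, S. Hart. Forecast hedging and calibration. *J. Political Economy*, 2021.
- S. Ganzfried, T. Sandholm. Safe opponent exploitation. *ACM Trans. Economics and Computation*, 2015.
- G. Genalti, F. E. Stradi, M. Castiglioni, A. Marchesi, N. Gatti. Data-dependent regret bounds for constrained MABs. arXiv:2505.20010, 2025.
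- S. Govindan, R. Laraki, L. Pahl. On sustainable equilibria. *J. Economic Theory*, 2023.
- J. Guo. Safe observation capacity for opponent exploitation under showdown censoring. arXiv:2608.09954, 2026.
- N. Haghtalab, C. Podimata, K. Yang. Calibrated Stackelberg games: Learning optimal commitments against calibrated agents. *NeurIPS*, 2023.
- B. Hamoud, I. Usmanova, K. Levy. Safety in the face of adversity: Achieving zero constraint violation in online learning with slowly changing constraints. *AISTATS*, 2025.
- M. Hirsch. *Differential Topology*. Springer, 1976.
- S. Kakade, D. Foster. Deterministic calibration and Nash equilibrium. *J. Computer and System Sciences*, 2008.
- B. O'Neill. Essential sets and fixed points. *American J. Math.*, 1953.
- A. Pacchiano, M. Ghavamzadeh, P. Bartlett. Contextual bandits with stage-wise constraints. arXiv:2401.08016, 2024.
- D. Ryabko, M. Hutter. On the possibility of learning in reactive environments with arbitrary dependence. *Theoretical Computer Science*, 2008.
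- Q. Zuo, F. E. Stradi. Toward optimal regret in adversarial MDPs with stochastic hard constraints. arXiv:2610.12153, 2026.

# Appendix

## A Proofs omitted from Section 4

**Proof of Lemma 1.** Let $\mathcal K$ be the set of pairs $(x,y)$ such that $x\in\mathcal X^\circ(y)$ and $\Psi(x,p,y)>0$ whenever $(p,y)\in G$. The second condition fails exactly on the projection of the compact set $\{\Psi\le0\}$. So it is an open condition, and $\mathcal K$ is open in $\mathcal X\times\mathcal Y$. The section of $\mathcal K$ at each $y$ is convex. It is nonempty by the hypothesis and the density of $\mathcal X^\circ(y)$ in $\mathcal X(y)$.

Thus $\mathcal Y$ has a finite open cover $(Y_k)$, with strategies $x_k$ such that $\{x_k\}\times Y_k\subseteq\mathcal K$. Take a subordinate partition of unity $(\pi_k)$ and put $f(y):=\sum_k\pi_k(y)x_k$. By convexity of the sections, $(f(y),y)\in\mathcal K$ for all $y$. ∎

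**Proof of Lemma 2.** Let $\bar y^t\in\mathcal Y$ be the average of $y^{t-n},\dots,y^{t-1}$. Given the past and $(x^\tau,y^\tau)$, the $\tau$-th summand in $\tilde y^t[\sigma]$ has mean $y^\tau[\sigma]$. It is bounded by a constant that depends only on $\rho$ and the game.

By the Azuma–Hoeffding inequality and a union bound over $t$ and $\sigma$, a large enough $H$ makes all the distances $|\tilde y^t-\bar y^t|$ smaller than any prescribed constant, with probability at least $1-1/T$. Projection on $\mathcal Y$ does not increase these distances, so we can ensure $\|\hat y^t-\bar y^t\|\le\zeta/2$. Slowness gives $\|\bar y^t-y^t\|\le n\eta\le\zeta/2$. ∎

**Proof of Theorem 1(i).** Let $E$ be the event of Lemma 2. On $E$, implication (1) gives $x^t\in\mathcal X(y^t)$ for all $t>n$, and $n=O(\ln^2T)$. This proves safety.

Write $W=W(L,G)$. We may assume $W>0$. Let $v$ be the largest multiple of $\epsilon$ strictly below $W$, and let $f$ be a rule whose rest points all pay more than $v$. On the compact subset of $G$ where $u_i(f(y),y)\le v$, the function $|Lf(y)-p|$ has no zero, so it is bounded away from zero. Hence, for large $\Lambda$, the function $\phi(p,y):=\Lambda(Lf(y)-p)$ satisfies
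$$u_i(x,y)+\langle\phi(p,y),Lx-p\rangle>v\tag{2}$$
for all $(p,y)\in G$ and $x=f(y)$. By compactness, there is $\xi>0$ such that (2) holds whenever $|x-f(y)|\le2\xi$.

Fix $k$ with $\sup_y|f_k(y)-f(y)|\le\xi$. For large $T$ we have $K\ge\max\{k,1/\xi\}$. Then, by (1), on $E$ inequality (2) holds at every iteration of phase $(v,k)$. A phase is an interval, so on $E$ the debt of this phase never exceeds
$$Z:=2\max_t\Big|\sum_{\tau\le t}\langle\phi(p^\tau,y^\tau),Lx^\tau-p^\tau\rangle\Big|+2\max_t\Big|\sum_{\tau\le t}\big(u_i(x^\tau,y^\tau)-r_i^\tau\big)\Big|.$$
Calibration and Doob's inequality give $\mathbb E[Z]=o(T)$. Since $k$ does not depend on $T$, Markov's inequality shows that the algorithm moves beyond phase $(v,k)$ with probability $o(1)$.

If it does not, every phase that is run has level at least $v$. Each debt exceeds its threshold by at most $1$, and there are $1/\epsilon$ positive levels. Therefore
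$$\sum_tr_i^t\ge v(T-n)-\frac1\epsilon(\epsilon^2T+K).$$
Taking expectations, the agent earns at least $v-\epsilon\ge W-2\epsilon$. ∎

**Proof of Theorem 1(ii).** *Step 1: a one-iteration guarantee.* Let $\lambda_0\ge0$, let $\phi:G\to\mathbb R^d$ be continuous, and put
$$\Psi(x,p,y):=\lambda_0(u_i(x,y)-W)+\langle\phi(p,y),Lx-p\rangle.$$
We claim that there are $y$ and a probability measure $\mu$ on $\{p:(p,y)\in G\}$ such that
$$\int\Psi(x,p,y)\,d\mu(p)\le0\qquad\text{for all }x\in\mathcal X(y).\tag{3}$$
Suppose that $\Psi$ satisfied the hypothesis of Lemma 1. The resulting rule would have $\lambda_0(u_i(f(y),y)-W)>0$ on its nonempty compact set of rest points, contradicting the definition of $W$.

So there is $y$ such that every $x\in\mathcal X(y)$ has $\Psi(x,p,y)\le0$ for some $p$ with $(p,y)\in G$. Since $\Psi$ is affine in $x$, the minimax theorem gives (3). When $\lambda_0=0$, the same argument in the game without constraints gives a pair $(y,\mu)$ for which (3) holds for all $x\in\mathcal X$.

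*Step 2: the human.* Split time into $M:=\lceil T/B\rceil$ blocks of length $B:=\lceil\sqrt{T/\eta}\,\rceil$, the last possibly shorter. Since $\eta T\to\infty$, we have $M\to\infty$, $B=o(T)$ and $M/\eta=o(T)$. Let $\phi_1,\phi_2,\dots$ be dense in the unit ball of the continuous functions $G\to\mathbb R^d$. Consider the $2M+1$ uniformly bounded scores
$$\psi_0:=u_i(x,y)-W,\qquad\psi_{\pm k}:=\pm\langle\phi_k(p,y),Lx-p\rangle\quad(k\in[M]).$$
At iteration $t$, the human plays $y^t$ and draws $p^t$ afresh from a measure $\mu^t$. Let $\bar\psi_k^t:=\int\psi_k(x^t,p,y^t)\,d\mu^t(p)$.

The human runs Hedge over the scores, with one step per block. The reward of score $k$ is the sum of $\bar\psi_k^t$ over the block. At the start of a block, the weighted average of the scores is a function $\Psi$ as in Step 1, which provides a pair $(y,\mu)$. The human travels along a path in $G$ to a point with second coordinate $y$. At speed $\eta$ this takes $O(1/\eta)$ iterations, during which $\mu^t$ is a point mass. For the rest of the block, $(y^t,\mu^t)=(y,\mu)$. (Rounding the weights to a fine finite grid makes these choices measurable at a cost of $o(T)$.)

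By (3), the weighted average of the $\bar\psi_k^t$ is nonpositive except during travel and at iterations with a violation. The regret of Hedge on any initial set of blocks is $O(B\sqrt{M\ln M})$. So, until the $(N+1)$-st violation, for every score $k$ and every $t$,
$$\sum_{\tau\le t}\bar\psi_k^\tau\le O\big(B\sqrt{M\ln M}+B+M/\eta+N\big)=o(T).\tag{4}$$
If that violation occurs, the human restarts the procedure without $\psi_0$, using the unconstrained version of (3). Then (4) holds for $k\ne0$ at all times, against every agent.

*Step 3: conclusion.* The human is slow by construction. For each fixed $k$, the differences $\psi_k(x^t,p^t,y^t)-\bar\psi_k^t$ are bounded martingale increments, so their largest absolute partial sum has expectation $O(\sqrt T)$. Together with (4) for $\pm k$, this gives calibration for $\phi_k$. Density and scaling extend it to every continuous $\phi$. Finally, when there are at most $N$ violations, (4) for $k=0$ gives $\sum_tu_i(x^t,y^t)\le WT+o(T)$. ∎

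## B Proofs omitted from Section 5

If $d=0$, then $G$ is a single point $(p,y^*)$ and Lemma 3 is trivial. Theorem 2 follows from Lemma 1 with $\Psi=u_i-v$, for any $v<\max_{x\in\mathcal X(y^*)}u_i(x,y^*)$. From now on, $d\ge1$.

For $v\in\mathbb R$, let
$$O_v:=\{p\in P:\ p=Lx\text{ for some }x\in\mathcal X^\circ(Q(p))\text{ with }u_i(x,Q(p))>v\}.$$

**Proof of Lemma 3.** The map $L$ sends the affine hull of $\mathcal X$ onto $\mathbb R^d$, so it is an open map. Let $x$ witness $p\in O$. Every $p'$ near $p$ equals $Lx'$ for some fully mixed $x'$ near $x$, and the strict inequalities persist at $(x',Q(p'))$. So $O$ is open in $\mathbb R^d$. The same argument shows that each $O_v$ is open.

The zeros of $h_f$ form a compact subset of $O$. The components of $O$ are open, and their boundaries do not meet $O$. Hence $\deg(h_f,C,0)$ is defined, and only finitely many components contain zeros. Convex combinations of rules are rules, so by homotopy invariance the degree does not depend on $f$.

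Finally, $L\circ f\circ Q$ maps $P$ into its interior. Its linear homotopy to a constant interior point has no fixed point on $\partial P$. Thus $\deg(h_f,\operatorname{int}P,0)=1$, and by additivity the indices sum to $1$. ∎

We use Hopf's extension theorem [Hirsch, 1976, Chapter 5, §1]: *if $\mathcal M$ is a compact connected oriented smooth $d$-manifold with boundary, $d\ge2$, then a continuous map $\partial\mathcal M\to\mathbb S^{d-1}$ extends continuously to $\mathcal M$ if and only if its degree is zero.* It has the following standard consequence.

**Lemma 6.** *Let $C\subset\mathbb R^d$ be bounded, open and connected, and let $q\in C$. Let $h:\overline C\to\mathbb R^d$ be continuous with no zero on $\partial C$. Then there is a continuous map that agrees with $h$ outside a compact subset of $C$ and has no zero other than $q$. If $\deg(h,C,0)=0$, it can be chosen with no zero at all.*

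*Proof.* Cover $q$ and the zeros of $h$ by finitely many closed balls in $C$, and join the balls by arcs in $C$. Take a smooth function with compact support in $C$ that equals $1$ on this connected set. Choose a regular value in $(0,1)$, and let $\mathcal M$ be the component of the corresponding superlevel set that contains the balls. Then $\mathcal M$ is a compact connected smooth manifold with boundary, and $q$ and all the zeros lie in its interior. Let $k:=\deg(h,C,0)$.

If $d=1$, then $\mathcal M$ is an interval, and $h$ has the same sign at its endpoints exactly when $k=0$. In that case, interpolate linearly. Otherwise, interpolate piecewise linearly through the value $0$ at $q$.

If $d\ge2$, the map $h/|h|$ on $\partial\mathcal M$ has degree $k$. When $k=0$, extend it to $\mathcal M$ by Hopf's theorem, and multiply by a positive continuous extension of $|h|$ from $\partial\mathcal M$. When $k\ne0$, take a small ball around $q$. On it, define the new map as the cone over a sphere map of degree $k$, which vanishes only at $q$. The manifold $\mathcal M$ minus the open ball is connected, and the total degree on its boundary is $k-k=0$. Extend without zeros as before. ∎

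**Proof of Theorem 2.** Let $V^*$ denote the minimum in the statement.

*Upper bound.* Let $f$ be any rule, and let $\operatorname{ind}(C)\ne0$. Then $h_f$ has a zero $p\in C$. The strategy $y=Q(p)$ is a rest point of $f$, and $u_i(f(y),y)\le V(C)$ because $f(y)\in\mathcal X^\circ(y)$ and $Lf(y)=p$. Hence $W\le V^*$.

*Lower bound.* Let $v<V^*$, and fix any rule $f_0$. In each component $C$ of nonzero index, choose a point $q_C\in C\cap O_v$. Apply Lemma 6 to $h_{f_0}$ in each of the finitely many components that contain zeros, with $q=q_C$ when the index is nonzero. This gives a continuous map $h:P\to\mathbb R^d$ that agrees with $h_{f_0}$ outside $O$ and has all its zeros in $O_v$.

We claim that, for every $p\in P\setminus O_v$, some $x\in\mathcal X^\circ(Q(p))$ satisfies
$$\langle h(p),\,p-Lx\rangle>0.\tag{5}$$
Note that $h(p)\ne0$. If $p\notin O$, take $x=f_0(Q(p))$, for which the left side equals $|h(p)|^2$. If $p\in O$, the open set $L\mathcal X^\circ(Q(p))$ contains $p$. So we can take $x$ with $Lx=p-\delta h(p)$ for a small $\delta>0$.

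A strategy $x$ that works at $p$ also works near $p$, with at least half the value in (5). Since $P\setminus O_v$ is compact, the left side of (5) can be made at least some $\xi>0$ that does not depend on $p$. Define
$$\Psi(x,p,y):=u_i(x,y)-v+\frac2\xi\langle h(p),\,p-Lx\rangle.$$
For every $p\in P$, some $x\in\mathcal X^\circ(Q(p))$ has $\Psi(x,p,Q(p))>0$. Outside $O_v$ this follows from the uniform version of (5), as $u_i-v\ge-1$. Inside $O_v$, take the strategy from the definition of $O_v$, for which the last term vanishes.

Since $Q$ is injective, each $y$ corresponds to at most one $p$. Hence Lemma 1 applies and gives a rule $f$ with $\Psi(f(y),p,y)>0$ on $G$. At a rest point $y$, taking $p=Lf(y)$ yields $u_i(f(y),y)>v$. Thus $W\ge v$ for every $v<V^*$. ∎

## C Proofs omitted from Section 6

**Proof of Lemma 4.** Let $m$ be affine with $m(1)\ge\alpha+\gamma\ge\ell+\gamma/2$. Then $\theta(m)<1$ and $m(\theta(m))\ge\ell$, with equality if $\theta(m)>0$. Linear interpolation gives
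$$\begin{aligned}m(\theta)-\ell&\ge\tfrac\gamma2(\theta-\theta(m))&&\text{if }\theta(m)\le\theta\le1,\\ m(\theta)-\ell&\le\tfrac\gamma2(\theta-\theta(m))&&\text{if }0\le\theta<\theta(m).\end{aligned}\tag{6}$$
Let $m'$ be another such function. If $\theta(m')>\theta(m)$, then $m'(\theta(m'))=\ell$. The first line of (6) at $\theta=\theta(m')$, together with symmetry, gives
$$|\theta(m')-\theta(m)|\le\tfrac2\gamma\max_{[0,1]}|m-m'|.\tag{7}$$
In particular, the bound on $\eta$ implies
$$|\theta_*^{t+1}-\theta_*^t|\le2\eta/\gamma\le\lambda\gamma w/8.\tag{8}$$

By the Azuma–Hoeffding inequality and a union bound, with probability at least $1-1/T$ every interval $I\subseteq[T]$ satisfies
$$\Big|\sum_{t\in I}\big(r_j^t-u_j(x^t,y^t)\big)\Big|\le\sqrt{|I|D/2}.\tag{9}$$
We work on this event and write $e^t:=\theta^t-\theta_*^t$. At both endpoints of $[0,1]$, the function $\hat m$ differs from $m_{2n+1}$ by at most
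$$\sqrt{D/(2n)}+2n\eta\le\gamma w/8+\gamma w/8,$$
where we used $n\le33D/(\gamma w)^2$. By (7), $|e^{2n+1}|\le w/2$.

Suppose that $e^t>w$ for some $t>2n$. Let $t_0<t$ be the last iteration before $t$ with $e^{t_0}\le w/2$. Then $e^{t_0+1}\le w/2+2\lambda$. For $t_0<\tau<t$, inequality (6) gives $m_\tau(\theta^\tau)-\ell\ge\gamma w/4$. Moreover $\theta^{\tau+1}>0$, so clipping does not increase that iterate. With $q:=t-t_0-1$, inequalities (8) and (9) yield
$$e^t\le\frac w2+2\lambda+\lambda\Big(\sqrt{\frac{qD}2}-\frac{q\gamma w}8\Big)\le\frac w2+2\lambda+\frac{\lambda D}{\gamma w}\le\frac w2+\frac w4+\frac w8<w,$$
a contradiction. The case $e^t<-w$ is symmetric, using the second line of (6) and the fact that $\theta^{\tau+1}<1$ along the excursion.

Finally, $m_t(\theta_*^t)=\max\{\ell,m_t(0)\}$ lies in $[\ell,g(\bar x)]\subseteq[\alpha+w,\beta-w]$. Since $m_t$ is $1$-Lipschitz, $m_t(\theta^t)\in[\alpha,\beta]$. ∎

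**Proof of Lemma 5.** Write $\theta=\theta_*^t$. If $\theta=0$, then $\varrho^t=\Delta^t\ge0$ and both claims hold.

Otherwise $m_t(\theta)=\ell$. Let $\delta:=g(\bar x)-\ell\in[0,1]$. Since $u_j(x^+,b)\ge\ell+\gamma/2$,
$$\varrho^t\ge(1-\theta)\delta+\theta\,\frac\gamma2\ge\frac\gamma2\big((1-\theta)\delta+\theta\big)\ge\frac\gamma2\max\{\delta,\theta\}.$$
Moreover, $\Delta^t=\delta+m_t(\theta)-m_t(0)\le\delta+\theta$. Both claims follow. ∎

**Proof of Theorem 3(i).** By Lemma 4, for $t>2n$ the human's actual regret against $b$ at iteration $t$ is at least $\varrho^t-2w$. In a blank game it is at least $-1$. Thus
$$\sum_{t>2n}\varrho^t\le R^T+2n+2wT.$$
By the choice of $\kappa$ and Lemmas 4 and 5, for $t>2n$,
$$u_i(x^t,y^t)\ge u_i(\bar x,y^t)-\theta^t\ge s(\bar x)-\kappa\Delta^t-\theta_*^t-w\ge s(\bar x)-\frac{4\kappa+2}\gamma\,\varrho^t-w.$$
Summing, and losing at most $1$ in each blank game, gives the stated inequality.

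Given $\epsilon$, choose $\bar x$ with $\alpha<g(\bar x)<\beta$ and $s(\bar x)\ge S-\epsilon/2$. Then choose an admissible constant $w$ with $2w(4\kappa+3)/\gamma\le\epsilon/2$. We have $n=O(\ln T)$, and Lemma 4 applies for large $T$ because $\eta\ln T\to0$. Taking expectations completes the proof. ∎

**Proof of Theorem 3(ii).** Let $(L,G)$ be the best-response model. A human calibrated for it is no-regret. Indeed, for each of the finitely many vertices $y'$ of $\mathcal Y$,
$$u_j(x^t,y')-u_j(x^t,y^t)=\langle y'-y^t,Lx^t\rangle\le\langle y'-y^t,\,Lx^t-p^t\rangle,$$
and calibration applies to $\phi(p,y)=y'-y$. By Theorem 1(ii), with $N$ equal to the agent's number of blank games, it remains to prove that $W(L,G)\le S$.

Let $f$ be a rule and $\delta>0$. By Kakutani's theorem, there is $y_\delta$ that maximizes $u_j(x_\delta,\cdot)-\delta u_i(x_\delta,\cdot)$, where $x_\delta:=f(y_\delta)$. Comparing $y_\delta$ with the best response that attains $s(x_\delta)$ gives
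$$0\le g(x_\delta)-u_j(x_\delta,y_\delta)\le\delta\big(s(x_\delta)-u_i(x_\delta,y_\delta)\big)\le\delta.$$
The values $u_j(f(y),y)$ form a compact subset of $(\alpha,\beta)$. So, for small $\delta$, we have $\alpha<g(x_\delta)<\beta$, and hence $u_i(x_\delta,y_\delta)\le s(x_\delta)\le S$. Any limit point $y$ of $y_\delta$ as $\delta\to0$ lies in $\mathrm{BR}(f(y))$. It is therefore a rest point of $f$ with $u_i(f(y),y)\le S$. ∎

**Proof of Proposition 1.** Consider two slow humans. The first always plays $1/2$. The second plays $y^t=1/2+\max\{0,\,7w-\eta(T-t)\}$. At iteration $T$, their utilities against any $x$ differ by $7w/3>2w$, so no strategy is feasible for both.

Let $\mathbb P_0,\mathbb P_1$ be the corresponding laws of the agent's randomness and observations before iteration $T$. The humans differ in at most $7w/\eta$ of these iterations. The Kullback–Leibler divergence of $\mathrm{Bernoulli}(1/2+\delta)$ from $\mathrm{Bernoulli}(1/2)$ is at most $4\delta^2$. By the chain rule,
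$$\mathrm{KL}(\mathbb P_1\|\mathbb P_0)\le\frac{7w}{\eta}\cdot4(7w)^2=\frac{1372\,w^3}{\eta}.$$
The Bretagnolle–Huber inequality states that $\mathbb P_0(A^c)+\mathbb P_1(A)\ge\frac12e^{-\mathrm{KL}(\mathbb P_1\|\mathbb P_0)}$ for every event $A$. Take $A=\{x^T\in\mathcal X(1/2)\}$. By the agent's guarantee, the left side is at most $2/T$. Rearranging gives $\eta\le1372\,w^3/\ln(T/4)$. ∎
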